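# Stochastic Gates Erase Depth: Polynomial-Time Collapse of Weight-Sharing Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Architecture search with stochastic gates tends to select shallow networks. Zhou, Xiong, Socher and Hoi attribute this to the slower convergence of deep candidates and counter it with a path-depth regularizer. We ask whether enough exploration and training make the search rank candidates by performance, and prove that they do not. Consider a wide supernet of $L$ residual ReLU cells whose empty sub-network, with every cell switched off, can fit the training set. Training on sampled architectures makes all of its exponentially many sub-networks predict like the empty one, on every input. This takes a number of steps polynomial in $L$, even when the empty network is exponentially unlikely to be sampled. With small weight decay, it holds for every gate-update rule that keeps dropping each cell with probability bounded below. Under Gaussian initialization, expected validation scores reduce to a constant plus a depth penalty that involves no labels. We prove an analogous collapse for minimizers at any fixed width. Finally, we give a square-root relaxation whose value matches stand-alone performance up to $O(L^{-1/4})$.

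## 1 Introduction

Efficient network architecture search (NAS) trains one supernet and lets all candidates inherit its weights [2, 3]. Many methods sample a candidate at each step, update its weights, and adjust the sampling distribution using the validation loss [3, 4]. Others keep the distribution fixed and compare candidates afterwards [5]. Both rely on the inherited weights revealing how a candidate would perform if trained alone.

Zhou et al. [1] identified an obstacle. They put an independent Bernoulli gate on each operation and obtained a better convergence guarantee for a shallow cell than for a deep one. They inferred that the search rewards fast convergence. Their method, PR-DARTS, adds a regularizer that keeps long paths active, so that deep candidates have time to show their quality. Their analysis treats each architecture with its gates held fixed. It leaves open the question on which the remedy depends: *what do the shared weights learn when the gates are resampled and the deep candidates are given that time?*

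**Contributions.** We answer this question for deep stacks of residual cells.

Our main result, Theorem 1, identifies the predictor of every sub-network in the infinite-width limit. Each approaches the predictor of the empty network trained alone. Accuracy $\varepsilon$ is reached within $L^{O(1/\varepsilon)}$ steps, and the exponent must diverge as $\varepsilon\to0$. For large $L$, training of this length typically never sees a shallow architecture. The collapse is forced by analytic continuation in the gate probability, which rests on a symmetry of the tangent kernel between two architectures.

Theorem 2 determines what the search then optimizes. Depth incurs a penalty for every choice of labels, and the labels drop out of the comparison between architectures. A regularizer can offset the penalty but cannot restore the dependence on the task. Theorem 3 shows that the mechanism also operates at fixed width, where features are learned. Theorem 4 gives a differentiable objective without this defect.

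## 2 Related Work

Shu et al. [6] and Zhou et al. [1] explain the preference for shallow cells by ease of optimization. Xie et al. [7] observe that bi-level search can drop all edges, and study this through local edge costs. Other analyses concern gradient correlations across batches [8] or cells [9]. Kernel bounds for individual architectures appear in [10, 11]. Experiments find that supernet rankings are imperfect and that their biases vary, sometimes favoring large models [12, 13]. None of these works determines the functions computed by the trained sub-networks.

Gating residual cells generalizes stochastic depth [14]. The closest theory is that of Hayou and Ayed [15], whose second-order approximation exhibits a penalty on the sensitivity to individual blocks. Our results describe the effect of all orders together. Liao and Kyrillidis [16] bound the training error of randomly masked networks with one hidden layer.

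We use the residual scaling of [17] and the kernel limits of [18, 19]. Extrapolating a noise parameter by complex analysis is an established idea in population recovery and trace reconstruction [20, 21]. Truncating a Taylor series after a change of variable is familiar from Barvinok's interpolation method [22]. The new step here is a bound, uniform in depth, on tangent features at complex gate probabilities.

## 3 Theoretical Analysis for Stochastic Gates

We first define the supernet and its training, and then state the collapse results.

### 3.1 Formulation

Positions form a finite abelian group $\mathcal P$ of size $p$, corresponding to circular padding. An input $x$ has a unit vector $x[u]\in\mathbb R^{\bar m}$ at each position $u$. For a feature map $Z\in\mathbb R^{m\times p}$, a window $Q\subseteq\mathcal P$ and $\sigma=\mathrm{ReLU}$, let

$$\mathsf{conv}(Z)[u]=\sqrt{\frac{2}{m|Q|}}\sum_{v\in Q}W_v\,\sigma(Z[u+v]),\qquad \mathsf{lin}(Z)=\frac{UZ}{\sqrt m}.$$

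As in [1], a cell is a directed acyclic graph on $h$ nodes with a binary gate on each operation:

$$Z_0=X,\qquad Z_j=\sum_{i<j}\sum_t g_{ijt}\,O_t(Z_i),\qquad \mathsf{cell}(X;o)=\sum_{j=1}^{h-1}\mathsf{lin}_j(Z_j).$$

The operations $O_t$ are the skip connection and convolutions with various windows, and $o=(g_{ijt})$ is the cell's *configuration*. If all gates leaving $Z_0$ are closed, the output is zero. We identify these configurations, denote them by $\varnothing$, and call the others *active*.

An architecture is a sequence $a=(a_1,\dots,a_L)$ of configurations, and its depth $|a|$ is the number of active ones. We also write $\varnothing$ for the architecture of depth zero. The stem produces $X^{(0)}$ by applying a fixed positive number of convolutions to $W_{\rm in}x$. Then, for a constant $\tau>0$,

$$X^{(l)}=X^{(l-1)}+\sqrt{\tau/L}\;\mathsf{cell}_l(X^{(l-1)};a_l),\qquad f(x,a)=\frac{\langle W_{\rm out},X^{(L)}\rangle}{\sqrt{mp}}.\tag{1}$$

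Every layer has its own weights, initialized with independent $\mathcal N(0,1)$ entries and shared by all architectures. The model differs from the single smooth cell analyzed in [1] by using ReLU and stacking cells residually.

The training set has inputs $\mathbf X=(x_i)_{i\le n}$ and labels $\mathbf y=(y_i)_{i\le n}$. Step $t$ draws a uniform index $i_t$ and, independently given the past, an architecture $a_t\sim\mu_t$. It takes an SGD step of size $\eta$ on half the squared error at $z_t=(x_{i_t},a_t)$, with weight decay $\lambda\ge0$ toward the initialization.

Let $K$ and $\Theta$ be the limiting covariance and tangent kernels on pairs $z=(x,a)$. As $m\to\infty$, training becomes

$$f_{t+1}(z)=f_t(z)-\eta\,\Theta(z,z_t)\big(f_t(z_t)-y_{i_t}\big)-\eta\lambda\big(f_t(z)-f_0(z)\big).\tag{2}$$

Lemma 3 justifies this limit uniformly over sample sequences. Under *Gaussian initialization*, $f_0$ is the centered Gaussian process with covariance $K$. Under *zero initialization*, obtained by subtracting the network's initial output, $f_0=0$.

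Put $\Theta_a(x,x')=\Theta((x,a),(x',a))$, and define $K_a$ likewise. Bold symbols denote Gram matrices on $\mathbf X$. Trained alone to convergence, from zero initialization and without decay, architecture $a$ computes

$$\hat f_a(x)=\Theta_a(x,\mathbf X)\,\boldsymbol\Theta_a^{-1}\mathbf y .$$

Constants $C$ depend only on the input dimensions, the stem, the cell template and $\tau$. Constants $C'$ may also depend on the data. **Neither depends on $L$.** In particular, $\Theta(z,z)\le\kappa$ for a constant $\kappa\ge1$ of the first kind.

### 3.2 Analysis Results for Wide Supernets

**Assumption 1.** The matrix $\mathbf K_\varnothing$ is positive definite.

**Assumption 2.** Each sampling distribution is a product $\mu=\bigotimes_l\mu_l$ over cells, with $\mu_l(\varnothing)\ge\delta$ for a fixed $\delta\in(0,1/2]$.

Assumption 1 ensures that the empty network can fit the training set. It holds, for example, if the training inputs are pairwise non-parallel at some position. Assumption 2 holds for independent Bernoulli gates whose logits are bounded above. It permits any dependence among gates within a cell.

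We measure collapse by

$$\Delta_t=\sup_{x,a}\big|f_t(x,a)-\hat f_\varnothing(x)\big|,$$

where the supremum covers all inputs and all architectures.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $f_0=0$ and $0<\eta\le1/(3\kappa)$. Let $Y=\sqrt n\,\|\boldsymbol\Theta_\varnothing^{-1}\mathbf y\|$, and let $N,T\ge1$ be integers.*

*(1) If $0<\lambda\le1/2$ and $\mu_t$ depends arbitrarily on the past, then*

$$\mathbb E\,\Delta_T^2\le CY^2\Big[\frac1{(\delta N)^2}+\lambda\,(L/\delta)^{2N}+e^{-\eta\lambda T}\Big].$$

*(2) If $\lambda=0$ and $\mu_t=\mu$ is fixed for $t<T$, then, however architectures are chosen afterwards,*

$$\mathbb E\sup_{t\ge T}\Delta_t^2\le CY^2\varepsilon_T^2,\qquad \varepsilon_T^2:=\frac1{(\delta N)^2}+\frac{(L/\delta)^{2N}}{\eta T}+\eta .$$

The proof is in Appendix C.2. For fixed data and $\delta$, take $N$ of order $1/\varepsilon$. Part (1) gives error $\varepsilon$ with $1/\lambda$ and $T$ of size $L^{O(1/\varepsilon)}$. Part (2) gives it with $\eta$ of order $\varepsilon^2$ and $T=L^{O(1/\varepsilon)}$.

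Part (1) does not restrict how the gates are learned. Subject to Assumption 2, it covers validation gradients, reinforcement learning, and any sparsity or path regularizer. Part (2) covers one-shot training and shows that later search cannot undo the collapse.

One would expect collapse after exponentially many steps, once the empty network has itself been trained. The theorem shows that it occurs much earlier. If each cell is active with probability at least $\delta$, a Chernoff bound shows that the chance of sampling any architecture of depth below $\delta L/2$ within $T$ steps is at most $Te^{-\delta L/8}$. The supernet therefore converges to the predictor of a network far from every one it has trained.

No fixed power of $L$ suffices for all accuracies.

**Proposition 1.** *In the setting of Theorem 1(2), let $\mathbf y\ne0$, and let every cell have the same law $\mu_1$, independent of $L$, with $\mu_1(\varnothing)<1$. For every integer $d\ge1$ there is $c_d>0$ such that $\mathbb E\Delta_T\ge c_d$ for all sufficiently large $L$ and all $T\le L^d$.*

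The proof is in Appendix C.3.

We next turn to the quantity that drives the search. Let $\mathcal D$ be any validation distribution, possibly empirical, with $\mathbb E_{\mathcal D}y^2<\infty$. Write $F_{\rm val}(f)=\mathbb E_{\mathcal D}(f(x)-y)^2$. Under Gaussian initialization, the expected score of $a$ is $S_T(a)=\mathbb E\,F_{\rm val}(f_T(\cdot,a))$. The empty network trained alone converges to

$$\tilde f(x)=f_0(x,\varnothing)+\Theta_\varnothing(x,\mathbf X)\boldsymbol\Theta_\varnothing^{-1}\big(\mathbf y-f_0(\mathbf X,\varnothing)\big).$$

Let $S_*=\mathbb E F_{\rm val}(\tilde f)$ and

$$v=\mathbb E_{\mathcal D}\big[K_\varnothing(x,x)-K_\varnothing(x,\mathbf X)\mathbf K_\varnothing^{-1}K_\varnothing(\mathbf X,x)\big].$$

We have $v>0$ whenever, with positive probability, adding a validation input preserves Assumption 1.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Use Gaussian initialization, a fixed $\mu$, $\lambda=0$ and $0<\eta\le1/(3\kappa)$, and assume $\varepsilon_T\le1$. There is a function $D_T$, independent of all training and validation labels, such that every architecture satisfies*

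$$|S_T(a)-S_*-D_T(a)|\le C'\varepsilon_T,\qquad \frac{\tau v}{2}\,\frac{|a|}{L}\le D_T(a)\le C\,\frac{|a|}{L}+C'\varepsilon_T^2 .$$

*In particular, if $v>0$, every minimizer of $S_T$ has $|a|/L\le C'\varepsilon_T/v$.*

The proof is in Appendix C.4. The theorem confirms the bias toward shallow networks anticipated in [1], and shows that it has a cause which further training does not remove. What active cells contribute to a validation prediction is essentially unfitted initialization noise.

It also limits what regularization can do. Add any label-independent regularizer to $S_T$. Up to a constant and a uniform error $C'\varepsilon_T$, the result is the same function for all labelings of the same inputs. A strong path regularizer can select a deep network, but it will do so whether or not depth helps the task.

### 3.3 Analysis Results at Fixed Width

We now allow features to be learned, using the inverse-depth scaling

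$$X^{(0)}=\mathsf{stem}(x;\theta_0),\quad X^{(l)}=X^{(l-1)}+\tfrac1L\,\mathsf{cell}(X^{(l-1)};a_l,\theta_l),\quad f(x,a;\theta)=\mathsf{head}(X^{(L)};\theta_0).$$

**Assumption 3.** All dimensions are fixed, inputs lie in a compact set, and there are finitely many configurations. Parameters satisfy $\|\theta_l\|\le R$ for $0\le l\le L$. The stem is continuous. The head and each $\mathsf{cell}(\cdot\,;o,\cdot)$ are jointly real-analytic in the feature map and the parameters. Finally, $\mathsf{cell}(\cdot\,;\varnothing,\cdot)=0$ and $\|\mathsf{cell}(X;o,\theta_l)\|\le c_0\|\theta_l\|(1+\|X\|)$.

This covers our cells with an analytic Lipschitz activation, as assumed in [1], when $\varnothing$ means that all gates are closed. It also allows average pooling and nonlinear heads.

**Theorem 3.** *Suppose Assumption 3 holds.*

*(1) There are $C,c>0$, depending only on the objects in Assumption 3, with the following property. Let $\mu$ be a product distribution and $a^*$ an architecture with $\mu_l(a_l^*)\ge\delta$ for all $l$. For all $\theta$, $x$, $y\in\mathbb R$ and integers $N\ge1$,*

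$$|f(x,a^*;\theta)-y|\le Ce^{-cN}+(16L/\delta)^{N/2}\Big(\mathbb E_{a\sim\mu}\big(f(x,a;\theta)-y\big)^2\Big)^{1/2}.$$

*(2) Suppose the empty network can interpolate the training set, and let $\mathcal M$ be its set of minimum-norm interpolating parameters. For all $\varepsilon>0$ and $\delta$ there is $d$ such that the following holds whenever $L\ge2$, $0<\lambda\le L^{-d}$ and $\mu$ satisfies Assumption 2. Every global minimizer $\theta$ of*

$$\frac1n\sum_i\mathbb E_{a\sim\mu}\big(f(x_i,a;\theta)-y_i\big)^2+\lambda\Big(\|\theta_0\|^2+\frac1L\sum_{l=1}^L\|\theta_l\|^2\Big)$$

*satisfies $\sup_{x,a}|f(x,a;\theta)-f(x,\varnothing;\theta_0^*)|\le\varepsilon$ for some $\theta_0^*\in\mathcal M$.*

The proof is in Appendix C.5. Part (1) applies to the output of any training algorithm: fitting random sub-networks to a small enough inverse-polynomial error forces the empty network to fit too. In part (2), the penalty then removes the cells.

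## 4 Square-Root Relaxation

The collapse arises because one set of weights must fit the labels under many gate patterns. This suggests sampling only after the search has finished. Given a product distribution $\mu$, define the deterministic network

$$X^{(l)}=X^{(l-1)}+\sqrt{\tau/L}\,\sum_o\sqrt{\mu_l(o)}\;\mathsf{cell}_{l,o}(X^{(l-1)};o),\tag{3}$$

with the stem and readout of (1) and separate weights for each pair $(l,o)$. Square roots are the right coefficients because independent branches add in variance. When each layer chooses from a short list of blocks, (3) has the same size as a DARTS supernet. For a general cell it needs one copy per allowed configuration.

Let $\widetilde F(\mu)$ be the validation loss of (3), trained to convergence at infinite width from zero initialization. Let $F(a)=F_{\rm val}(\hat f_a)$ be the stand-alone loss.

**Theorem 4.** *Under Assumption 1, every product distribution satisfies*

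$$\mathbb E_{a\sim\mu}\big|F(a)-\widetilde F(\mu)\big|\le C'L^{-1/4}.$$

*Consequently, if $\mu$ minimizes $\widetilde F$ to within $\varepsilon$, then*

$$\mathbb E_{a\sim\mu}F(a)\le\min_aF(a)+\varepsilon+C'L^{-1/4}.$$

The proof is in Appendix D.1. Thus randomized rounding [23] turns a near-optimal solution of this bi-level problem into a near-optimal architecture. The theorem concerns the objective. It does not assert that gradient descent finds its global minimum.

## 5 A Separation Example

The loss from collapse can be as large as the whole signal. Take $p=2$ and $\bar m\ge2$. Let the stem have one convolution with window $\mathcal P$, and include this convolution among the cell operations. Draw $x[1]$ and $x[2]$ independently and uniformly from the sphere, and set $y=\bar m\,x[1]_1\,x[2]_1$. Use this law as $\mathcal D$ and draw the training set from it. The zero predictor has loss $1$.

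**Corollary 1.** *For every $L$, some architecture has expected stand-alone loss at most $C/\sqrt n$. However, for almost every training set and all $\varepsilon>0$ and $\delta$, there are $d$ and $\eta_0>0$ such that the following holds in the setting of Theorem 2. If $L\ge2$, $\eta\le\eta_0$ and $\eta T\ge L^d$, then every minimizer $a$ of $S_T$ has $F(a)\ge1-\varepsilon$.*

The proof is in Appendix D.2.

## 6 Conclusion

Training a residual supernet with stochastic gates removes the differences between architectures that the search is meant to measure. In wide networks this happens in time polynomial in depth, and what remains is a label-independent depth penalty. A square-root relaxation avoids the collapse.

The results use squared loss, depth-scaled residual branches, and an empty network that can interpolate. Theorems 1 and 2 concern the infinite-width limit, and we do not quantify the width needed to approach it. The time exponents can be large, so the results do not contradict successful searches with short training budgets. Fully adaptive gates without weight decay remain open.

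## References

[1] P. Zhou, C. Xiong, R. Socher, S. C. H. Hoi. Theory-inspired path-regularized differential network architecture search. NeurIPS, 2020.

[2] H. Liu, K. Simonyan, Y. Yang. DARTS: Differentiable architecture search. ICLR, 2019.

[3] H. Pham et al. Efficient neural architecture search via parameter sharing. ICML, 2018.

[4] S. Xie, H. Zheng, C. Liu, L. Lin. SNAS: Stochastic neural architecture search. ICLR, 2019.

[5] Z. Guo et al. Single path one-shot neural architecture search with uniform sampling. ECCV, 2020.

[6] Y. Shu, W. Wang, S. Cai. Understanding architectures learnt by cell-based neural architecture search. ICLR, 2020.

[7] S. Xie et al. Understanding the wiring evolution in differentiable neural architecture search. AISTATS, 2021.

[8] P. Hou, Y. Jin, Y. Chen. Single-DARTS: Towards stable architecture search. arXiv:2108.08128.

[9] S. Movahedi et al. Λ-DARTS: Mitigating performance collapse by harmonizing operation selection among cells. ICLR, 2023.

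[10] W. Chen et al. Deep architecture connectivity matters for its convergence: A fine-grained analysis. NeurIPS, 2022.

[11] Z. Zhu et al. Generalization properties of NAS under activation and skip connection search. NeurIPS, 2022.

[12] A. Pourchot, A. Ducarouge, O. Sigaud. To share or not to share: A comprehensive appraisal of weight-sharing. arXiv:2002.04289.

[13] Y. Zhang et al. How does supernet help in neural architecture search? arXiv:2010.08219.

[14] G. Huang et al. Deep networks with stochastic depth. ECCV, 2016.

[15] S. Hayou, F. Ayed. Regularization in ResNet with stochastic depth. NeurIPS, 2021.

[16] F. Liao, A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.

[17] S. Hayou et al. Stable ResNet. AISTATS, 2021.

[18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

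[19] G. Yang. Tensor programs I and II. arXiv:1910.12478 and arXiv:2006.14548.

[20] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[21] A. De, R. O'Donnell, R. Servedio. Optimal mean-based algorithms for trace reconstruction. STOC, 2017.

[22] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[23] P. Raghavan, C. Thompson. Randomized rounding. Combinatorica, 1987.

[24] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR, 2002.

## A Structure of the Appendix

Appendix B fixes notation and states three auxiliary lemmas. Appendix C proves the results of Sec. 3, starting from the central extrapolation lemma. Appendix D treats Secs. 4 and 5. Appendix E proves the auxiliary lemmas.

## B Notation and Preliminaries

### B.1 Notation

Write $\Theta(z,z')=\langle\Phi(z),\Phi(z')\rangle$ in the Hilbert space spanned by the features $\Phi(z)$. The symbol $\succeq$ denotes the positive semidefinite order on kernels or operators. Let $|a\wedge a'|$ count the cells active in both $a$ and $a'$, and let $\mathbf 1_o$ be the point mass at $o$.

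Suppose $\mu$ is a product distribution with $\mu_l(a_l^*)\ge\delta$ for all $l$. Define

$$\chi_l(o)=\frac{\mathbf 1\{o=a_l^*\}}{\mu_l(a_l^*)}-1,\qquad H_k(a)=\sum_{|S|=k}\prod_{l\in S}\chi_l(a_l).$$

The variables $\chi_l(a_l)$ are independent and centered, with variance at most $1/\delta$. Hence $H_0=1$, the $H_k$ are orthogonal in $L^2(\mu)$, and for all $\zeta\in\mathbb C$,

$$\mathbb E_\mu H_k^2\le(L/\delta)^k,\qquad \nu_\zeta:=\bigotimes_l\big((1-\zeta)\mu_l+\zeta\mathbf 1_{a_l^*}\big)=\Big(\sum_k\zeta^kH_k\Big)\mu.\tag{4}$$

### B.2 Auxiliary Lemmas

**Lemma 1.** *There are numbers $\gamma_o\ge0$, Lipschitz maps $\mathsf F_{oo'}:[-1,1]^p\to\mathbb R^p$, and $\frac12$-Hölder maps $\mathsf G_{oo'}:[-1,1]^p\to\mathbb R^p$ and $\mathsf J_{oo'}:[-1,1]^p\to\mathbb R^{p\times p}$, all independent of $L$, with the following properties. The maps are symmetric in $(o,o')$ and vanish if either configuration is $\varnothing$. At a pair $(x,a),(x',a')$, the kernels are $K=\operatorname{mean}(k_L)$ and $\Theta=\operatorname{mean}(k_L+\vartheta_L)$, where*

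$$\begin{aligned}
V_l&=V_{l-1}\sqrt{(1+\tau\gamma_o/L)(1+\tau\gamma_{o'}/L)},\\
k_l&=k_{l-1}+\tfrac\tau L V_{l-1}\mathsf F_{oo'}(\rho),\\
\vartheta_l&=\vartheta_{l-1}+\tfrac\tau L\big(V_{l-1}\mathsf G_{oo'}(\rho)+\mathsf J_{oo'}(\rho)\vartheta_{l-1}\big).
\end{aligned}\tag{5}$$

*Here $o=a_l$, $o'=a_l'$ and $\rho=k_{l-1}/V_{l-1}\in[-1,1]^p$. Moreover, $V_0=1$, and $k_0,\vartheta_0$ are bounded and depend only on $(x,x')$.*

**Lemma 2.** *The kernels are bounded uniformly in $L$ and have the following properties.*

*(i) $\Theta((x,a),(x',a'))$ is unchanged when $a_l$ and $a_l'$ are exchanged for any single $l$.*

*(ii) $|\Theta((x,a),(x',a'))-\Theta_\varnothing(x,x')|\le C_1|a\wedge a'|/L$ for a constant $C_1$, and likewise for $K$.*

*(iii) There is a positive semidefinite kernel $M$ on configurations, with nonnegative entries, $M(\varnothing,\cdot)=0$, and $M(o,o)\ge1/2$ for active $o$, such that*

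$$\Theta\succeq K\succeq K_\varnothing(x,x')\prod_l\big(1+\tfrac\tau LM(a_l,a_l')\big).$$

In particular, $\boldsymbol\Theta_a\succeq\mathbf K_\varnothing$ for every $a$, so Assumption 1 makes $\hat f_a$ well defined.

**Lemma 3.** *Fix $L$, $T$ and a finite set of inputs containing $\mathbf X$. Run SGD on the width-$m$ network, and run (2) from the same initial function with the same samples. Their largest difference, over these inputs, all architectures, all $t\le T$ and all sample sequences, tends to zero in probability as $m\to\infty$.*

## C Proofs of Results in Sec. 3

### C.1 Extrapolation to the Empty Network

The main step expresses the feature of the empty network as a signed average of sampled features, with a weight of polynomial size.

**Lemma 4.** *Let $\mu$ satisfy Assumption 2. For each integer $N\ge1$ there is a real function $H$ on architectures such that, for all $x$,*

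$$\mathbb E_\mu H^2\le(L/\delta)^{2N},\qquad \big\|\Phi(x,\varnothing)-\mathbb E_\mu[H(a)\Phi(x,a)]\big\|\le\frac{\sqrt{C_1}}{2\delta N}.$$

*Proof.* Use (4) with $a^*=\varnothing$. Fix $x$ and set

$$\Psi(a)=\Phi(x,a)-\Phi(x,\varnothing),\qquad \psi_k=\mathbb E_\mu[H_k\Psi],\qquad \psi(\zeta)=\sum_a\nu_\zeta(a)\Psi(a)=\sum_k\zeta^k\psi_k .$$

The polynomial $\psi$ takes values in the complexified Hilbert space.

**Step 1. A bound at complex gate probabilities.** By Lemma 2(ii),

$$\langle\Psi(a),\Psi(a')\rangle=\Theta((x,a),(x,a'))-\Theta_\varnothing(x,x).\tag{6}$$

Write $\mu_l=\delta\mathbf 1_\varnothing+(1-\delta)\pi_l$ with $\pi_l$ a probability distribution, and put $q=(1-\delta)(1-\zeta)$. The $l$-th factor of $\nu_\zeta$ is $\nu_l=(1-q)\mathbf 1_\varnothing+q\pi_l$, and

$$\|\psi(\zeta)\|^2=\sum_{a,a'}\langle\Psi(a),\Psi(a')\rangle\prod_l\nu_l(a_l)\overline{\nu_l(a_l')}.$$

Taking absolute values here would lose a factor exponential in $L$. Instead, note that exchanging $a_l$ and $a_l'$ conjugates the $l$-th factor and, by Lemma 2(i), preserves (6). Averaging over all $2^L$ sets of exchanges replaces each factor by its real part,

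$$|1-q|^2\,\mathbf 1_\varnothing\otimes\mathbf 1_\varnothing+(\operatorname{Re}q-|q|^2)\big(\mathbf 1_\varnothing\otimes\pi_l+\pi_l\otimes\mathbf 1_\varnothing\big)+|q|^2\,\pi_l\otimes\pi_l .$$

This has total mass one. If $\operatorname{Re}q\ge|q|^2$, it is a probability distribution, under which both configurations are active with probability at most $|q|^2$. Lemma 2(ii) therefore gives

$$\|\psi(\zeta)\|^2\le C_1|q|^2\qquad\text{whenever }\operatorname{Re}q\ge|q|^2.\tag{7}$$

**Step 2. Change of variable.** For $|\omega|<1$, set

$$\zeta(\omega)=\frac{2\delta\omega}{1-(1-2\delta)\omega},\qquad\text{so that}\qquad q=\frac{(1-\delta)(1-\omega)}{1-(1-2\delta)\omega}.$$

Then $1/q=\big(1+2\delta\frac{\omega}{1-\omega}\big)/(1-\delta)$. Since $\operatorname{Re}\frac\omega{1-\omega}>-\frac12$, we have $\operatorname{Re}(1/q)>1$, so (7) applies. Also $|q|\le|1-\omega|/(2\delta)$. Thus

$$U(\omega)=\frac{\psi(\zeta(\omega))}{1-\omega}=\sum_{j\ge0}U_j\omega^j$$

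is holomorphic in the unit disc, with $\|U(\omega)\|\le\sqrt{C_1}/(2\delta)$.

The Taylor coefficients of $\zeta(\omega)^k$ are nonnegative, sum to one, and vanish below degree $k$. Dividing by $1-\omega$ takes their partial sums. Hence

$$U_j=\sum_{k\le j}b_{jk}\psi_k,\qquad b_{jk}\in[0,1],\quad b_{j0}=1,$$

where the $b_{jk}$ depend only on $\delta$.

**Step 3. Truncation.** The weights $s_j=(1-|j-N|/N)_+$ sum to $N$ and vanish for $j\ge2N$. The Fejér kernel $\mathcal F_N(t)=\sum_{|k|<N}(1-|k|/N)e^{ikt}$ is nonnegative and has mean one. For $r<1$,

$$\sum_js_jr^jU_j=\frac1{2\pi}\int_0^{2\pi}U(re^{it})\,e^{-iNt}\mathcal F_N(t)\,dt .$$

Letting $r\uparrow1$ gives $\|N^{-1}\sum_js_jU_j\|\le\sqrt{C_1}/(2\delta N)$. This average equals $\mathbb E_\mu[H\Psi]$ for $H=\sum_{k<2N}b_kH_k$, with $b_k\in[0,1]$ and $b_0=1$. Since $\mathbb E_\mu H=1$, the approximation bound follows. Finally, orthogonality and $L/\delta\ge2$ give

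$$\mathbb E_\mu H^2\le\sum_{k<2N}(L/\delta)^k\le(L/\delta)^{2N}.\qquad\blacksquare$$

### C.2 Proof of Theorem 1

Let $\alpha=\boldsymbol\Theta_\varnothing^{-1}\mathbf y$ and $w^*=\sum_i\alpha_i\Phi(x_i,\varnothing)$, so that $\|w^*\|^2\le\kappa Y^2$. By Lemma 2(ii), $\langle w^*,\Phi(x,a)\rangle=\hat f_\varnothing(x)$ for every $a$.

Write $f_t(z)=\langle w^*+e_t,\Phi(z)\rangle$, $\Phi_t=\Phi(z_t)$ and $r_t=\langle e_t,\Phi_t\rangle$. Then $\Delta_t^2\le\kappa\|e_t\|^2$, and (2) becomes

$$e_0=-w^*,\qquad e_{t+1}=e_t-\eta r_t\Phi_t-\eta\lambda(e_t+w^*).\tag{8}$$

For $\mu$ satisfying Assumption 2, let $A_\mu=\frac1n\sum_i\mathbb E_\mu[\Phi(x_i,a)\otimes\Phi(x_i,a)]$. Apply Lemma 4 to each term of $w^*$ and use Cauchy–Schwarz, first over $a$ and then over $i$. For every vector $e$, this gives

$$|\langle w^*,e\rangle|\le\beta\|e\|+\Lambda\sqrt{\langle e,A_\mu e\rangle},\qquad \beta=\frac{Y\sqrt{C_1}}{2\delta N},\quad \Lambda=Y(L/\delta)^N.\tag{9}$$

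The constants are the same for all admissible $\mu$, which is why adaptivity causes no difficulty.

**Part (1).** Expand the square in (8). The term of order $\eta^2$ is at most $3\eta^2(\kappa r_t^2+\lambda^2\|e_t\|^2+\lambda^2\|w^*\|^2)$. Since $3\eta\kappa\le1$ and $\eta\lambda\le1/6$,

$$\|e_{t+1}\|^2\le(1-\tfrac32\eta\lambda)\|e_t\|^2-\eta r_t^2+2\eta\lambda|\langle w^*,e_t\rangle|+\eta\lambda^2Y^2 .$$

Let $\mathbb E_t$ denote expectation given the past. Then $\mathbb E_tr_t^2=\langle e_t,A_{\mu_t}e_t\rangle$, and (9) gives

$$2\lambda|\langle w^*,e_t\rangle|\le\tfrac\lambda2\|e_t\|^2+2\lambda\beta^2+\mathbb E_tr_t^2+\lambda^2\Lambda^2 .$$

Using $Y\le\Lambda$, we obtain

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\eta\lambda)\|e_t\|^2+\eta\lambda(2\beta^2+2\lambda\Lambda^2).$$

Iteration yields $\mathbb E\|e_T\|^2\le e^{-\eta\lambda T}\kappa Y^2+2\beta^2+2\lambda\Lambda^2$, as required.

**Part (2).** With $\lambda=0$, every sample satisfies $\|e_{t+1}\|^2\le\|e_t\|^2-\eta r_t^2$. Thus $\|e_t\|$ never increases, and $\eta\sum_tr_t^2\le\|w^*\|^2$.

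Put $A=A_\mu$ and $B=(I-\eta A)^T$, the $T$-th power. For $t<T$,

$$e_{t+1}=(I-\eta A)e_t+\eta\xi_t,\qquad \xi_t=Ae_t-r_t\Phi_t .$$

The $\xi_t$ are martingale differences with $\mathbb E_t\|\xi_t\|^2\le\kappa\mathbb E_tr_t^2$. Since $I-\eta A$ is a contraction,

$$\mathbb E\|e_T\|^2\le\|Bw^*\|^2+\eta\kappa\|w^*\|^2 .$$

The spectral theorem gives $\|A^{1/2}B\|^2\le1/(\eta T)$. Applying (9) to $e=B^2w^*$ yields

$$\|Bw^*\|^2\le\big(\beta+\Lambda/\sqrt{\eta T}\big)\|Bw^*\|.$$

Consequently,

$$\mathbb E\|e_T\|^2\le CY^2\varepsilon_T^2.\tag{10}$$

Monotonicity of $\|e_t\|$ extends the bound to the supremum over $t\ge T$. ∎

### C.3 Proof of Proposition 1

We construct a direction that overlaps with $w^*$ but is almost invisible to sampled architectures. Choose an active $o^*$ in the support of $\mu_1$, and let $\chi=M(\cdot,o^*)/\mathbb E_{\mu_1}M(\cdot,o^*)$. Then $\chi(\varnothing)=0$ and $\mathbb E\chi=1$. With $k=d+1\le L$, set

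$$s(a)=\binom Lk^{-1}\sum_{|S|=k}\prod_{l\in S}\big(1-\chi(a_l)\big).$$

We have $s(\varnothing)=1$ and $\mathbb E_\mu s^2=\operatorname{Var}(\chi)^k/\binom Lk=O(L^{-k})$.

For a set $I$ of size $j\le k$, the coefficient of $\prod_{l\in I}\chi(a_l)$ in $s$ is $(-1)^j\binom kj/\binom Lj$. Expand the kernel $\prod_l(1+\frac\tau LM)$ over such sets. The squared norm of $s$ in its reproducing kernel Hilbert space is then at most

$$\sum_{j\le k}\binom kj^2\binom Lj^{-1}\big(L\|\chi\|_M^2/\tau\big)^j=O(1).$$

By Lemma 2(iii), there is a vector $e$ with $\|e\|=O(1)$ and $\langle e,\Phi(x,a)\rangle=s(a)\,K_\varnothing(x,\mathbf X)\alpha$. It satisfies

$$\langle e,w^*\rangle=\alpha^\top\mathbf K_\varnothing\alpha>0,\qquad \langle e,Ae\rangle=O(L^{-d-1}).$$

Since $(I-B)^2\preceq\eta TA$, we get $\|e-Be\|^2=O(1/L)$ for $T\le L^d$. Therefore $\langle e,Bw^*\rangle$, and hence $\|Bw^*\|$, is bounded below for large $L$. Finally, $\mathbb Ee_T=-Bw^*$ gives

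$$\|\alpha\|_1\,\mathbb E\Delta_T\ge\sum_i\alpha_i\big(y_i-\mathbb Ef_T(x_i,\varnothing)\big)=\langle w^*,Bw^*\rangle\ge\|Bw^*\|^2.\qquad\blacksquare$$

### C.4 Proof of Theorem 2

**Step 1. Decomposition.** Let $g_0(x,a)=f_0(x,a)-f_0(x,\varnothing)$. By Lemma 2(ii), this Gaussian process has covariance $K-K_\varnothing$ and is independent of $f_0(\cdot,\varnothing)$. Linearity of (2) gives

$$f_T(x,a)=f_0(x,\varnothing)+u_T(x,a)+g_T(x,a).$$

Here $u_t$ starts at zero and is trained on the labels $\mathbf y-f_0(\mathbf X,\varnothing)$, while $g_t$ starts at $g_0$ and is trained on zero labels.

Define $D_T(a)=\mathbb E\,\mathbb E_{\mathcal D}\,g_T(x,a)^2$, which involves no labels. Given the samples and $f_0(\cdot,\varnothing)$, the process $g_T$ is centered. Thus

$$S_T(a)=\mathbb E F_{\rm val}\big(f_0(\cdot,\varnothing)+u_T(\cdot,a)\big)+D_T(a).$$

Apply Theorem 1(2) conditionally on $f_0(\cdot,\varnothing)$, whose law does not depend on $L$. The function inside $F_{\rm val}$ is within $C'\varepsilon_T$ of $\tilde f$ in root mean square. This proves the first claim.

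**Step 2. Lower bound.** Let $k(x)$ be a feature map for $K_\varnothing$, and $b(a)$ one for the positive semidefinite kernel $\prod_l(1+\frac\tau LM)-1$. Then $\|b(a)\|^2\ge\tau|a|/(2L)$.

Given the samples, $g_T(x,a)=g_0(x,a)-\sum_{i,a'}c_{i,a'}g_0(x_i,a')$ for deterministic coefficients $c_{i,a'}$. By Lemma 2(iii), its variance is at least

$$\Big\|k(x)\otimes b(a)-\sum_{i,a'}c_{i,a'}k(x_i)\otimes b(a')\Big\|^2\ge\operatorname{dist}^2\big(k(x),\operatorname{span}_ik(x_i)\big)\,\|b(a)\|^2 .$$

The squared distance has mean $v$ under $\mathcal D$.

**Step 3. Upper bound.** Since $K-K_\varnothing\preceq\Theta$, the assignment $\Phi(z)\mapsto g_0(z)$ extends to a linear contraction $\Gamma$ into square-integrable random variables. It annihilates every $\Phi(x,\varnothing)$. By induction,

$$g_T(z)=\Gamma\,\Pi\,\Phi(z),\qquad \Pi=\Pi_0\cdots\Pi_{T-1},\qquad \Pi_t=I-\eta\,\Phi_t\otimes\Phi_t .$$

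Write $\Phi(x,a)=\phi_\parallel+\phi_\perp+\Psi(a)$, where $\phi_\parallel$ is the projection of $\Phi(x,\varnothing)$ onto $\operatorname{span}_i\Phi(x_i,\varnothing)$.

By Lemma 2(ii), $\phi_\perp$ is orthogonal to every $\Phi(x_i,a')$. Hence $\Gamma\Pi\phi_\perp=\Gamma\phi_\perp=0$. The vector $\phi_\parallel$ is $w^*$ for the bounded labels $\Theta_\varnothing(\mathbf X,x)$. Reversing the factors of $\Pi$ preserves its law, so (10) gives $\mathbb E\|\Pi\phi_\parallel\|^2\le C'\varepsilon_T^2$. Finally, $\|\Pi\Psi(a)\|^2\le C_1|a|/L$ by (6). These three facts prove the upper bound.

The statement about minimizers follows by comparing $S_T(a)$ with $S_T(\varnothing)$. ∎

### C.5 Proof of Theorem 3

**Step 1. Analyticity uniform in depth.** Fix $\theta,x,a$. For $t\in[0,1]^L$, let $f_a(t)$ be the output when cell $l$ is replaced by

$$(1-t_l)\,\mathsf{cell}(\cdot\,;a_l,\theta_l)+t_l\,\mathsf{cell}(\cdot\,;a_l^*,\theta_l).$$

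By the growth condition, all states lie in a fixed ball. By joint analyticity and compactness, the cells and the head extend holomorphically to a fixed convex complex neighborhood of this ball. Their values and first derivatives there are bounded uniformly in the parameters.

Perturb $t$ by $s\in\mathbb C^L$. While the states remain in this neighborhood, their deviations obey $d_l\le(1+C/L)d_{l-1}+C|s_l|/L$, with $d_0=0$. Hence there is a constant $c_1\in(0,1)$ such that $f_a(t+s)$ is holomorphic and bounded by $C$ for $\sum_l|s_l|\le c_1L$. For a set $S$ of $k\ge1$ coordinates, Cauchy's estimate on a polydisc of radius $c_1L/k$ gives

$$|\partial_Sf_a(t)|\le C\big(k/(c_1L)\big)^k .$$

Let $G(\zeta)=\sum_a\nu_\zeta(a)f(x,a;\theta)$. For $\zeta\in[0,1]$, this is the mean of $f_a(t)$ over $a\sim\mu$ and independent Bernoulli$(\zeta)$ coordinates $t_l$. So $G^{(k)}(\zeta)/k!$ is a sum of $\binom Lk$ expected mixed differences, each an average of $\partial_Sf_a$. Using $\binom Lk\le(eL/k)^k$,

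$$|G^{(k)}(\zeta)|/k!\le C(e/c_1)^k\qquad(0\le\zeta\le1).$$

Thus the polynomial $G$ is bounded by $2C$ on the convex domain $\Omega=\{\zeta:\operatorname{dist}(\zeta,[0,1])<c_1/(2e)\}$.

**Step 2. Proof of (1).** Choose a conformal map $\zeta(\omega)$ from the unit disc onto $\Omega$ with $\zeta(0)=0$ and $\zeta(r)=1$ for some $r\in(0,1)$. It depends only on $c_1$. Write $G(\zeta(\omega))-y=\sum_jG_j\omega^j$. Cauchy's estimate gives $|G_j|\le2C$ for $j\ge1$.

Let $\mathcal E$ be the root mean square error in the statement. By (4), the $k$-th Taylor coefficient of $G-y$ at zero is at most $(L/\delta)^{k/2}\mathcal E$ in modulus. Since $|\zeta(\omega)|\le2$, the coefficients of $\zeta(\omega)^k$ have modulus at most $2^k$, and they vanish below degree $k$. Hence $|G_j|\le(4L/\delta)^{N/2}\mathcal E$ for $j<N$. Evaluating at $\omega=r$ gives

$$|f(x,a^*;\theta)-y|\le N(4L/\delta)^{N/2}\mathcal E+\frac{2Cr^N}{1-r}.$$

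The claim follows from $N\le2^N$.

**Step 3. Proof of (2).** Suppose the claim fails for some $\varepsilon$ and $\delta$, and take a sequence of counterexamples with $d\to\infty$. Let $r_*$ be the common norm of the elements of $\mathcal M$. Taking $\theta_0\in\mathcal M$ and $\theta_l=0$ for $l\ge1$ gives objective value $\lambda r_*^2$. Each minimizer therefore has training loss at most $r_*^2L^{-d}$ and satisfies

$$\|\theta_0\|^2+\frac1L\sum_{l\ge1}\|\theta_l\|^2\le r_*^2.\tag{11}$$

Apply part (1) with $a^*=\varnothing$. Letting $d\to\infty$ and then $N\to\infty$ shows that $f(x_i,\varnothing;\theta_0)\to y_i$ for every $i$.

Along a subsequence, $\theta_0$ converges to an interpolating parameter $\theta_0^*$, so $\|\theta_0^*\|\ge r_*$. By (11), $\theta_0^*\in\mathcal M$ and $L^{-1}\sum_{l\ge1}\|\theta_l\|^2\to0$. The growth condition now gives

$$\sup_{x,a}\|X^{(L)}-X^{(0)}\|\le\frac CL\sum_{l\ge1}\|\theta_l\|\to0 .$$

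By uniform continuity of the stem and head, $f(x,a;\theta)\to f(x,\varnothing;\theta_0^*)$ uniformly in $(x,a)$. This is a contradiction. ∎

## D Proofs of Results in Secs. 4 and 5

### D.1 Proof of Theorem 4

Fix $x,x'$. When $a=a'$, recursion (5) has the form

$$s_l=s_{l-1}+\tfrac\tau L\,b_{a_l}(s_{l-1}),\qquad s_l=(V_l,k_l,\vartheta_l).$$

The states stay in a bounded set on which $V\ge1$. There, the first two components of $b_o$ are Lipschitz functions of $(V,k)$. The third is $\frac12$-Hölder in $(V,k)$ and Lipschitz in $\vartheta$.

Distinct branches of (3) have distinct weights, so their cross terms vanish under the rules in Appendix E.1. The kernel state of (3) therefore satisfies

$$\bar s_l=\bar s_{l-1}+\tfrac\tau L\,\mathbb E_{o\sim\mu_l}b_o(\bar s_{l-1}),\qquad \bar s_0=s_0 .$$

Subtracting gives

$$s_l-\bar s_l=\frac\tau L\sum_{j\le l}\big[b_{a_j}(s_{j-1})-b_{a_j}(\bar s_{j-1})\big]+\frac\tau L\sum_{j\le l}\big[b_{a_j}(\bar s_{j-1})-\mathbb Eb_{a_j}(\bar s_{j-1})\big].$$

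The second sum has independent, centered, bounded summands. By Doob's inequality, the maximum norm $Z$ of the second term over $l$ has $\mathbb EZ\le CL^{-1/2}$. Grönwall's inequality bounds the error in $(V,k)$ by $CZ$, and then the error in $\vartheta$ by $C(Z+\sqrt Z)$. So each tangent kernel entry has expected error at most $CL^{-1/4}$.

Both Gram matrices dominate $\mathbf K_\varnothing$, because each tangent kernel dominates its covariance kernel and cells add positive semidefinite terms to the covariance. On bounded matrices with this property, the interpolating prediction at $x$ is a bounded Lipschitz function of the $n^2+n$ kernel entries involved. Integrating over $\mathcal D$ proves the first claim.

Point masses satisfy $\widetilde F(\mathbf 1_a)=F(a)$. Hence $\inf\widetilde F\le\min F$, which gives the second claim. ∎

### D.2 Proof of Corollary 1

Put $\rho_u=\langle x[u],x'[u]\rangle$. The function $\varphi$ of Appendix E.1 has the expansion $\frac1\pi+\frac\rho2+\frac{\rho^2}{2\pi}+\cdots$, with nonnegative coefficients.

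In every cell, open only the convolution with window $\mathcal P$ from $Z_0$ to $Z_1$. Then $V_l\le e^\tau$, and each coordinate of $k_l$ dominates the kernel $(\rho_1+\rho_2)/4$. By the Schur product theorem, cell $l$ adds to the covariance a kernel dominating

$$\frac\tau L\cdot\frac{(\rho_1+\rho_2)^2}{32\pi V_{l-1}}\succeq\frac{\tau\,\rho_1\rho_2}{16\pi e^\tau L}.$$

Thus $\Theta_a\succeq c\,\rho_1\rho_2$ with $c>0$ independent of $L$. The target is linear in $x[1]\otimes x[2]$, so its norm in the Hilbert space of $\Theta_a$ is at most a constant $B$. The same holds for the minimum-norm interpolant $\hat f_a$. The Rademacher bound for kernel balls [24] bounds the expected uniform gap between training and population squared loss on this ball by $C\kappa B^2/\sqrt n$. This proves the first claim.

The kernel $\Theta_\varnothing$ is the sum of a function of $\rho_1$ and a function of $\rho_2$. Hence $\hat f_\varnothing$ is additive over positions and orthogonal to $y$ under $\mathcal D$, so $F(\varnothing)\ge1$.

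Almost surely, Assumption 1 holds and $v>0$. Choosing $N$ large, $\eta_0$ small and then $d$ large makes $\varepsilon_T$ as small as desired, uniformly in $L\ge2$. By Theorem 2, $|a|/L$ is then as small as desired for every minimizer. Lemma 2(ii) and the Lipschitz property in D.1 give $|F(a)-F(\varnothing)|\le C'|a|/L$. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

We use the following results of Yang [19]. Consider a network built from Gaussian weight layers, sums and ReLUs, with an independent centered Gaussian readout used nowhere else. On any finite set of inputs, as the width grows, its outputs converge in law to a Gaussian process and its tangent kernel converges almost surely. Channel averages of polynomially bounded functions of the forward and rescaled backward variables also converge. The limits are computed by treating the outputs of distinct weight matrices, and of their transposes, as independent Gaussian families.

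For (1), these results give the following rules. To feature maps $Z,Z'$ computed from $z,z'$, associate per-position covariance and tangent vectors $k,\vartheta\in\mathbb R^p$. Both are bilinear in $(Z,Z')$ and vanish on outputs of distinct weight layers. The variances $v,v'$ of $Z,Z'$ do not depend on the input or position, and $\mathsf{lin}$ and $\mathsf{conv}$ preserve them.

At the input layer, $k=\vartheta=(\langle x[u],x'[u]\rangle)_u$. Applying the same layer to both maps acts by

$$\mathsf{lin}:(k,\vartheta)\mapsto(k,\,k+\vartheta),$$

$$\mathsf{conv}:(k,\vartheta)\mapsto\Big(\mathcal A_Q\big[\sqrt{vv'}\varphi(\rho)\big],\ \mathcal A_Q\big[\sqrt{vv'}\varphi(\rho)+\varphi'(\rho)\vartheta\big]\Big).$$

Here $\rho=k/\sqrt{vv'}$, functions act coordinatewise, $\mathcal A_Q$ averages over the window, and

$$\varphi(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$

A map of variance zero is identically zero and contributes nothing. The readout gives $K=\operatorname{mean}k$ and $\Theta=\operatorname{mean}(k+\vartheta)$. Unrolling $\vartheta$ recovers the usual sum of products of forward and backward covariances. Pairs of distinct positions do not occur, because readout weights at different positions, and convolution weights at different offsets, are independent.

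Within a cell, expand the skip connections to write $Z_j=\sum_en_{je}(o)Y_e$. Here $Y_e$ ranges over the cell input and the convolution outputs, and the $n_{je}(o)$ are nonnegative integers. By bilinearity,

$$k(Z_j,Z_j')=\sum_en_{je}(o)\,n_{je}(o')\,k(Y_e,Y_e'),\tag{12}$$

and likewise for $\vartheta$.

Every variance inside the cell is the input variance times a number depending only on the configuration. Let $\gamma_o$ be this number for the cell output, and let $V_l$ be the geometric mean of the two variances of $X^{(l)}$. Induction over the nodes now gives (5).

The configurations enter these formulas only through the products $n_{je}(o)n_{je}(o')$ and products of corresponding variances. The maps are therefore symmetric in $(o,o')$. They vanish if either cell output is zero. All correlations lie in $[-1,1]$ by Cauchy–Schwarz. Since $\varphi$ is Lipschitz, they are Lipschitz functions of the input correlation, as is $\mathsf F$. Since $\varphi'$ is bounded and $\frac12$-Hölder, $\mathsf G$ and $\mathsf J$ are finite sums of products of bounded $\frac12$-Hölder functions. ∎

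### E.2 Proof of Lemma 2

Grönwall's inequality bounds the states in (5) uniformly in $L$. Each step is symmetric in $(a_l,a_l')$, which proves (i). A step changes $k$ and $\vartheta$ by at most $C/L$, and leaves them unchanged unless both cells are active. This proves (ii).

For (iii), $\Theta\succeq K$ because $K$ is the contribution of the readout weights to $\Theta$. Next, centered jointly Gaussian variables satisfy

$$2\,\mathbb E[\sigma(u)\sigma(u')]=\tfrac12\mathbb E[uu']+\tfrac12\mathbb E|u||u'|.$$

So the position-averaged covariance kernel of a convolution's output dominates half that of its input.

Define $M_e=1$ for the cell input. For a convolution $e$ applied to node $i$, and for each node $j$, define recursively

$$M_e=\tfrac12M^{(i)},\qquad M^{(j)}(o,o')=\sum_en_{je}(o)n_{je}(o')M_e(o,o').$$

Let $M=\sum_{j\ge1}M^{(j)}$. This kernel is positive semidefinite, has nonnegative entries, and vanishes when either argument is $\varnothing$. An open gate leaving $Z_0$ contributes at least $1/2$ to $M(o,o)$.

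By (12) and the Schur product theorem,

$$\operatorname{mean}k_l\succeq\big(1+\tfrac\tau LM(a_l,a_l')\big)\operatorname{mean}k_{l-1}$$

as kernels on pairs $(x,a)$. Iterating proves (iii). ∎

### E.3 Proof of Lemma 3

Let $\theta^{\rm init}$ be the initial weights, and fix a radius $R$. We first show that, for each $z$,

$$\sup_{\|\theta-\theta^{\rm init}\|\le R}\|\nabla f(z;\theta)-\nabla f(z;\theta^{\rm init})\|\to0\quad\text{in probability}.\tag{13}$$

Measure feature maps by $\|\cdot\|/\sqrt m$. With probability tending to one, all normalized weight matrices have bounded operator norm. Within the ball they change by $O(m^{-1/2})$, and so do all forward features.

Every pre-activation that is not identically zero has a nondegenerate Gaussian limiting empirical distribution. The fraction of its signs that change is therefore $o_P(1)$, uniformly over the ball. The initial backward variables $\sqrt m\,\partial f/\partial Z$ have bounded empirical fourth moments by [19]. By Cauchy–Schwarz, their restriction to the coordinates with changed signs has normalized norm $o_P(1)$.

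Backward induction now shows that every backward variable changes by $o_P(1)$. Each weight gradient is a finite sum of outer products of normalized backward and forward variables, with the input itself as the forward factor at the first layer and a scalar backward factor at the readout. This proves (13).

Integrating (13) along segments gives, uniformly on the ball,

$$f(z;\theta)-f(z;\theta^{\rm init})=\langle\nabla f(z;\theta^{\rm init}),\theta-\theta^{\rm init}\rangle+o_P(1).$$

The initial outputs and gradient norms are $O_P(1)$. By induction on $t\le T$, the iterates stay within distance $O_P(1)$ of $\theta^{\rm init}$, and the outputs obey (2) up to $o_P(1)$. There are finitely many inputs, architectures and sample sequences, so the convergence is uniform over them. ∎
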